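# The Exact Approximability of Result Enrichment under Positively Correlated Rejections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When nothing in its catalog matches a query, a commerce search engine must fill its $k$ result slots with substitutes. Panigrahi and Gollapudi named this task *result enrichment*, and showed how to estimate the relevant user preferences from browse trails. We ask how good a page can be computed once user behavior can be sampled. We measure a page by its *abandonment*, the fraction of users who accept nothing on it. For arbitrary users, getting abandonment below any constant less than $1/e$ is NP-hard even when a perfect page exists.

We find the exact threshold when a user's rejections are positively correlated. If the best page has abandonment $\varepsilon\in(0,1)$, the threshold is

$$\Phi(\varepsilon)=\frac2e\sqrt{\varepsilon}+\Big(1-\frac2e\Big)\varepsilon .$$

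For every fixed $\eta>0$, abandonment $\Phi(\varepsilon)+\eta$ is achievable in randomized polynomial time, and $\Phi(\varepsilon)-\eta$ is NP-hard. When acceptance is monotone in arbitrarily many independent attribute tolerances, the threshold lies between $0.520\sqrt\varepsilon$ and $0.526\sqrt\varepsilon$ for all small $\varepsilon$. The upper bound uses a new correlation inequality that contains those of Harris–Kleitman and Gladkov. The same algorithm is optimal for every class of user behavior that is closed under bundling products and taking limits. The greedy algorithm is not: it can have abandonment $\varepsilon^{0.42}$ even with independent attributes.

**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Structured Search, Maximum Coverage, Correlation Inequalities

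## 1. INTRODUCTION

A shopper types `Green Waterproof Osprey Daypack`, and the catalog has no such item. It has waterproof Osprey packs in several other colors, a green Osprey pack that is only water resistant, and a green waterproof pack of another brand. Suppose color is the attribute that shoppers give up most readily. Ranking the products one by one then fills the page with the same pack in different colors, and everyone who insists on green leaves. A good page has to hedge over which attributes the shopper cares about.

Panigrahi and Gollapudi [20] posed the problem of choosing the page that satisfies the most users. They identified two kinds of parameters that govern it, the *importance* of an attribute value and the *similarity* between values, and estimated them from browse trails. For the choice of products they proposed a weighted sum of similarities. This leaves open how close to the best page an efficient algorithm can come.

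The standard answer treats the problem as maximum coverage [1, 8, 21]. The greedy algorithm satisfies a $1-1/e$ fraction of the optimal number of users [18], and in general nothing better is possible [11]. If the best page loses 1% of the users, this guarantee allows the computed page to lose 37%. We know of no better guarantee in the literature for users with many attributes.

The hard instances of maximum coverage, however, consist of users who want different things. Shoppers who typed the same structured query want the same thing, and differ in how far they will depart from it. If one of them rejects some substitutes, this suggests that she is demanding, and it makes her more likely to reject others. We show that this single property changes the answer, and we determine by how much.

**Our Contributions.** Let $\varepsilon$ be the abandonment of the best page. The table gives the least abandonment that can be guaranteed in polynomial time, up to an arbitrarily small additive constant and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

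| Users | Threshold | At $\varepsilon=1\%$ |
|---|---|---|
| Arbitrary [11, 18] | $\varepsilon+(1-\varepsilon)/e$ | 37.4% |
| Positively correlated (Theorems 2, 5) | exactly $\Phi(\varepsilon)$ | 7.6% |
| Independent attributes (Theorems 3, 7) | $0.520\sqrt\varepsilon$ to $0.526\sqrt\varepsilon$, for small $\varepsilon$ | 5.7% to 6.3% |

Our main result is the second row, *the whole approximability curve for positively correlated users*. The algorithm rounds one convex program. Its guarantee extends to an unknown mixture of $r$ such populations, with an additive error of $\sqrt{r/k}$. For fixed $r$, pages too short for this error to be small are found by enumeration.

The third row rests on *a correlation inequality for many increasing events, indexed by lattice paths* (Theorem 6). Our two constants there differ by less than 1.1%, and we do not close this gap. We do show that the algorithm cannot be improved, because *it attains the threshold of every class of users closed under bundling and limits* (Theorem 8). Finally, *greedy can be polynomially worse than the threshold* (Theorem 9), so these results cannot be obtained by analyzing greedy more carefully.

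## 2. MODEL AND PROBLEM DEFINITION

Fix a query, and let $[n]$ be the catalog. A random user is described by the set $A\subseteq[n]$ of products that she would accept. We call the distribution of $A$ a *law*. The *abandonment* of $O\subseteq[n]$ is

$$f(O)=\Pr[A\cap O=\emptyset].$$

A *page* is a set of at most $k\le n$ products, and $\mathrm{OPT}$ is the least abandonment of a page. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$.

Satisfaction is not defined formally in [20], but the parameters estimated there lead to a law as follows. Let $q$ be the queried value of attribute $i$, and let $v$ be its value in product $j$. Divide the similarity $s_{qv}$ by the importance $s_{qq}$ to get $\sigma_{ij}=s_{qv}/s_{qq}$. The positive bias property of [20] says that $\sigma_{ij}\le1$. The user draws independent thresholds $\theta_i$ uniformly from $[0,1]$, and accepts $j$ iff $\sigma_{ij}\ge\theta_i$ for all $i$. We call this a *tolerance instance*. The number of attributes is part of the input.

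### 2.1 Assumptions

Our upper bounds do not depend on this particular acceptance rule. They use one of the first two properties below, possibly in combination with the third.

**Positive Correlation.** A law is *positively correlated* if rejecting some products never makes a user less likely to reject others:

$$f(O\cup O')\ge f(O)f(O')\qquad\text{for all }O,O'\subseteq[n]. \tag{1}$$

**Independent Attributes.** A law has *independent attributes* if $A$ is an increasing function of finitely many independent bits, or if the law is a limit of such laws. (These are the UI measures of Kahn [14].) Independent real variables with finitely many values may be used in place of bits, since each is an increasing function of independent bits.

Tolerance instances have this property, because $A$ increases with each $-\theta_i$ and depends on it through finitely many comparisons. So does a user who compares a weighted sum of the deficits $1-\sigma_{ij}$ with a cutoff, when her nonnegative weights and her cutoff are independent and finitely valued. By the Harris–Kleitman inequality [13, 15], independent attributes imply (1).

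**Intents.** An ambiguous query has several meanings. We model it by a mixture of $r$ laws, which we call *intents*. The mixture need not satisfy (1) even when each intent does. The algorithm is never told the intents or their weights.

### 2.2 The Page Selection Problem

Given $k$ and independent samples of $A$, we want a page of small abandonment. For a tolerance instance, the samples can be generated from the numbers $\sigma_{ij}$. We begin with the limits on what can be achieved. They rely on Feige's theorem, in the form recorded in [9, Section 4.2].

THEOREM 1 (Feige [11]). *Fix $\gamma>0$. Given $k$ and sets $C_1,\dots,C_n\subseteq[m]$, each of size $m/k$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ of the sets partition $[m]$.*
- *NO: any $k$ of the sets leave at least $(1/e-\gamma)m$ elements uncovered.*

We may assume that $k$, and hence $m$, exceeds any given constant, since otherwise enumeration decides the instance.

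THEOREM 2. *Fix $\varepsilon\in(0,1)$ and $0<\eta<\Phi(\varepsilon)-\varepsilon$. For positively correlated laws given by an explicit list of probabilities, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge\Phi(\varepsilon)-\eta$.*

PROOF. Choose a rational $t\in(0,\sqrt\varepsilon]$ with $\Phi(t^2)\ge\Phi(\varepsilon)-\eta/2$, and apply Theorem 1 with $\gamma=\eta$. The user accepts nothing with probability $t^2$, and everything with probability $(1-t)^2$. Otherwise she picks a uniform $u\in[m]$ and accepts $\{j:u\in C_j\}$. If the sets indexed by $O\ne\emptyset$ leave a fraction $x$ of $[m]$ uncovered, then

$$f(O)=g(x):=t^2+2t(1-t)x .$$

We check (1), which is trivial if either set is empty. Let $O$ and $O'$ leave fractions $x$ and $x'$ uncovered, and put $z=(x+x')/2$. Then $f(O)f(O')\le g(z)^2$, while $f(O\cup O')\ge g(\max(0,2z-1))$. For $z\le1/2$ we have $g(z)^2\le g(1/2)^2=t^2=g(0)$. On $[1/2,1]$, the function $g(z)^2-g(2z-1)$ is convex and is nonpositive at both endpoints. So (1) holds.

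In the YES case, $\mathrm{OPT}=t^2\le\varepsilon$. In the NO case, $\mathrm{OPT}\ge g(1/e-\gamma)\ge\Phi(t^2)-\gamma/2\ge\Phi(\varepsilon)-\eta$. □

A square root is also lost when the attributes are independent and all parameters are known exactly. Let $\lambda>0$ solve $(1+\lambda)e^{-\lambda}=1-\varepsilon$, and define $\Psi(\varepsilon)=\varepsilon+\lambda e^{-\lambda-1}$. As $\varepsilon\to0$ we have $\lambda\sim\sqrt{2\varepsilon}$. Hence $\Psi(\varepsilon)\sim(\sqrt2/e)\sqrt\varepsilon$, where $\sqrt2/e=0.5202\ldots$

THEOREM 3. *Fix $\varepsilon\in(0,1)$ and $0<\eta<\Psi(\varepsilon)-\varepsilon$. For explicitly given tolerance instances, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge\Psi(\varepsilon)-\eta$.*

PROOF. Take a rational $\lambda'<\lambda$ close to $\lambda$. Create one attribute for each $i\in[m]$. Set $\sigma_{ij}=1$ if $i\in C_j$, and $\sigma_{ij}=1-\lambda'/m$ otherwise. The user accepts $j$ iff $C_j$ contains the set $I=\{i:\theta_i>1-\lambda'/m\}$. As $m\to\infty$,

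$$\Pr[|I|=1]\to\lambda'e^{-\lambda'},\qquad \Pr[|I|\ge2]\to1-(1+\lambda')e^{-\lambda'}<\varepsilon .$$

In the YES case, some page satisfies every user with $|I|\le1$. So $\mathrm{OPT}\le\varepsilon$ for large $m$.

Now take any page $O$ in the NO case. The probability that one of its sets contains two elements of $I$ is at most $k\binom{m/k}{2}(\lambda'/m)^2\le\lambda^2/(2k)$. Therefore

$$f(O)\ge\Pr[|I|\ge2]-\frac{\lambda^2}{2k}+\Big(\frac1e-\gamma\Big)\Pr[|I|=1].$$

This is at least $\Psi(\varepsilon)-\eta$ when $\lambda-\lambda'$ and $\gamma$ are small and $k$ is large. □

## 3. ALGORITHM

For $y\in\mathbb R_{\ge0}^n$, write $y(A)=\sum_{j\in A}y_j$, and define

$$G(y)=\mathbb E\,e^{-y(A)},\qquad G^*=\min\{G(y):y\ge0,\ y([n])=k\}.$$

This convex relaxation comes from Poisson rounding [10], and the steps below are standard. The new part is the comparison of $G^*$ with $\mathrm{OPT}$.

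**Construction of the page.** Let $\eta$ be the accuracy and $\delta$ the failure probability.

1. Sample $O(\eta^{-2}(k\log(n+1)+\log(1/\delta)))$ users. Let $\hat{\mathbb E}$ denote the average over this sample.
2. Find a feasible $y$ that minimizes $\hat{\mathbb E}\,e^{-y(A)}$ to within $\eta/3$.
3. Start with $O=\emptyset$. For $\ell=k-1,\dots,0$, add to $O$ a product $j\in[n]$ that minimizes $\hat{\mathbb E}\big[(1-y(A)/k)^\ell;\ A\cap(O\cup\{j\})=\emptyset\big]$.

THEOREM 4. *For every law, the algorithm runs in time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a page with $f(O)\le G^*+\eta$.*

PROOF. Step 2 minimizes a convex function with partial derivatives in $[-1,0]$ over a simplex, which gradient descent does in polynomial time.

Suppose we drew $k$ products independently from the distribution $y/k$. The expected abandonment on the sample would be $\hat{\mathbb E}(1-y(A)/k)^k\le\hat{\mathbb E}\,e^{-y(A)}$. Step 3 is the method of conditional expectations for this experiment, so it does at least as well.

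By Hoeffding's inequality, with probability at least $1-\delta$ the sample estimates $f$ on all of the at most $(n+1)^k$ pages, and $G$ at one fixed minimizer, to within $\eta/3$. The three errors sum to $\eta$. □

**Bounding $G^*$.** Our analysis compares two independent users, and it works well when they accept disjoint parts of the optimal page. The next lemma shows that a little extra weight makes the other pairs negligible.

Fix a law and a page $O$ of size $k$. Let $S$ and $T$ be independent copies of $A\cap O$, and let $\mathcal D$ be the event that $S$ and $T$ are nonempty and disjoint. For $y'\in\mathbb R^O_{\ge0}$, define

$$w(S)=\mathbf 1[S\ne\emptyset]\,e^{-|S|-y'(S)},\qquad H=\mathbb E\,w(S),\qquad K=\mathbb E[w(S)w(T);\ S\cap T\ne\emptyset].$$

LEMMA 1. *For every $\beta>0$, there is a $y'$ with $y'(O)=1/\beta$ for which $K\le\beta H/e^2$.*

PROOF. Choose $y'$ to minimize $H$ subject to $y'(O)=1/\beta$. Put $d_j=\mathbb E[w(S);j\in S]=-\partial H/\partial y'_j$. By optimality, $y'_j>0$ only when $d_j$ is maximal. Hence

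$$\max_jd_j=\beta\sum_jy'_jd_j=\beta\,\mathbb E[w(S)y'(S)],\qquad \sum_jd_j=\mathbb E[w(S)|S|].$$

A union bound over the common element of $S$ and $T$, followed by $uv\le(u+v)^2/4$, gives

$$K\le\sum_jd_j^2\le\beta\,\mathbb E[w(S)y'(S)]\;\mathbb E[w(S)|S|]\le\frac\beta4\Big(\mathbb E\Big[w(S)\ln\frac1{w(S)}\Big]\Big)^2 ,$$

where $0\ln(1/0)=0$. Since $u\ln(1/u)$ is concave, the last expectation is at most $H\ln(1/H)$. Finally, $H\ln^2(1/H)\le4/e^2$ for $H\in[0,1]$. □

We pay for the extra weight by rescaling. For $u\in[0,1]$ we have $u-u^{1+\beta}\le\beta u\ln(1/u)\le\beta/e$. Taking $u=e^{-y(A)/(1+\beta)}$, and noting that $G$ is nonincreasing in each coordinate, we get

$$G^*\le G(y)+\beta/e\qquad\text{whenever }y([n])\le(1+\beta)k. \tag{2}$$

LEMMA 2. *Let $h:[0,1]\to\mathbb R_{\ge0}$ be such that $\varepsilon+h(\varepsilon)$ is concave and nondecreasing. Suppose that each of $r$ intents satisfies*

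$$H^2\le h(f(O))^2+2K \tag{3}$$

*for all $O$ and $y'$. Then any mixture of these intents has $G^*\le\mathrm{OPT}+h(\mathrm{OPT})+\sqrt{r/k}$.*

PROOF. Let $O$ be an optimal page of size $k$ for the mixture, and put $\beta=\sqrt{r/k}$. Let intent $i$ have weight $\pi_i$, and abandonment $\varepsilon_i$ on $O$. Apply Lemma 1 to intent $i$, obtaining $y^{(i)}$ and $H^{(i)}$. By (3), $(H^{(i)})^2\le h(\varepsilon_i)^2+2\beta H^{(i)}/e^2$, and so $H^{(i)}\le h(\varepsilon_i)+2\beta/e^2$.

The vector $y=\mathbf 1_O+\sum_iy^{(i)}$ has total weight $k+r/\beta=(1+\beta)k$. By concavity,

$$G(y)\le\sum_i\pi_i\big(\varepsilon_i+H^{(i)}\big)\le\mathrm{OPT}+h(\mathrm{OPT})+2\beta/e^2 .$$

Now apply (2), and use $2/e^2+1/e<1$. □

THEOREM 5. *Every mixture of $r$ positively correlated intents satisfies*

$$G^*\le\Phi(\mathrm{OPT})+\sqrt{r/k}.$$

*Consequently, for fixed $r$ and $\eta>0$, a page with abandonment at most $\Phi(\mathrm{OPT})+\eta$ can be found from samples in randomized polynomial time.*

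PROOF. We verify (3) for one intent, with $h(\varepsilon)=\frac2e(\sqrt\varepsilon-\varepsilon)$. Note that $\varepsilon+h(\varepsilon)=\Phi(\varepsilon)$ is concave and increasing.

Let $\varepsilon=f(O)$. Color each product of $O$ red or blue by a fair coin, obtaining $O=R\sqcup B$. Put

$$\rho_R=\Pr[\emptyset\ne S\subseteq R],\qquad\rho_B=\Pr[\emptyset\ne S\subseteq B].$$

Then $f(B)=\varepsilon+\rho_R$ and $f(R)=\varepsilon+\rho_B$. By (1), every coloring satisfies

$$(\varepsilon+\sqrt{\rho_R\rho_B})^2\le(\varepsilon+\rho_R)(\varepsilon+\rho_B)\le\varepsilon .$$

Thus $\rho_R\rho_B\le(\sqrt\varepsilon-\varepsilon)^2$. Averaging over colorings gives

$$\mathbb E[2^{-|S|-|T|};\mathcal D]\le(\sqrt\varepsilon-\varepsilon)^2 .$$

For $S\ne\emptyset$ we have $w(S)\le e^{-|S|}\le\frac2e\,2^{-|S|}$. Hence

$$H^2=\mathbb E[w(S)w(T);\mathcal D]+K\le h(\varepsilon)^2+K,$$

and Lemma 2 gives the first claim.

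If $k\ge4r/\eta^2$, the second claim follows from Theorem 4 with accuracy $\eta/2$. Otherwise there are only $n^{O(r/\eta^2)}$ pages, and we return the best one on the sample. With high probability its abandonment is at most $\mathrm{OPT}+\eta\le\Phi(\mathrm{OPT})+\eta$. □

Theorems 2 and 5 together show that $\Phi$ is the exact threshold.

## 4. INDEPENDENT ATTRIBUTES

By Theorem 2, any improvement on $\Phi$ must use more than positive correlation. For independent attributes we therefore need a stronger inequality than that of Harris and Kleitman. A *lattice path* is an infinite sequence in $\mathbb Z_{\ge0}^2$ in which each step adds $(1,0)$ or $(0,1)$.

THEOREM 6. *Let $S\subseteq[k]$ be an increasing function of finitely many independent bits, and let $T$ be an independent copy of $S$. For every lattice path $\Gamma$,*

$$\sum_{(a,b)\in\Gamma}\frac{\Pr[\,|S|=a,\ |T|=b,\ S\cap T=\emptyset\,]}{\binom{a+b}{a}}\ \le\ \Pr[S=\emptyset].$$

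Write $p_a=\Pr[|S|=a]$. The three points $(0,0),(0,1),(1,1)$ already give

$$\sum_{i<j}\Pr[S=\{i\}]\Pr[S=\{j\}]\le p_0(1-p_0-p_1).$$

This is Gladkov's inequality [12], and for $k=2$ it is the Harris–Kleitman inequality.

PROOF. *Reduction to counting.* Write $S=S(X)$ and $T=S(Y)$ for independent copies $X,Y$ of the bit vector. Condition on the set $I$ of coordinates where $X$ and $Y$ differ, and on their common values elsewhere. On $I$, the vector $X$ is now a uniformly random subset $x\subseteq I$, and $Y$ is its complement $\bar x$. Regard $S$ as an increasing function of $x$, and let $D=\{x\subseteq I:S(x)=\emptyset\}$.

Call $(|S(x)|,|S(\bar x)|)$ the *type* of $x$. Given a linear order on $[k]$, let $F$ consist of those $x$ whose type lies on $\Gamma$ and for which every element of $S(x)$ strictly precedes every element of $S(\bar x)$. Under a uniformly random order, an $x$ of type $(a,b)\in\Gamma$ lies in $F$ with probability $\mathbf 1[S(x)\cap S(\bar x)=\emptyset]/\binom{a+b}a$. So, after conditioning, the two sides of the theorem are $\mathbb E|F|/2^{|I|}$ and $|D|/2^{|I|}$.

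It suffices to prove $|F|\le|D|$ for every order. By relabeling, assume that the order is the usual one.

*Choosing cuts.* For $x\in F$, let $\ell(x)=\max(S(x)\cup\{0\})$ and $u(x)=\min(S(\bar x)\cup\{k+1\})-1$. Then $\ell(x)\le u(x)$. Set $c(x)=\ell(x)$ if $\Gamma$ leaves the type of $x$ by the step $(0,1)$, and $c(x)=u(x)$ if it leaves by $(1,0)$. In both cases

$$S(x)\subseteq\{1,\dots,c(x)\},\qquad S(\bar x)\subseteq\{c(x)+1,\dots,k\}. \tag{4}$$

We claim that

$$x,x'\in F\text{ and }x\subseteq x'\quad\Longrightarrow\quad c(x')\le c(x). \tag{5}$$

Let the types of $x$ and $x'$ be $(a,b)$ and $(a',b')$. Since $S(x)\subseteq S(x')$ and $S(\bar x')\subseteq S(\bar x)$, we have $a\le a'$ and $b\ge b'$. Both types lie on one lattice path, so $a=a'$ or $b=b'$.

- If both equalities hold, then $S(x)=S(x')$ and $S(\bar x)=S(\bar x')$, so $c(x')=c(x)$.
- If $a=a'$ and $b'<b$, then $S(x)=S(x')$, and $\Gamma$ leaves $(a',b')$ by $(0,1)$. So $c(x')=\ell(x')=\ell(x)\le c(x)$.
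- If $b=b'$ and $a<a'$, then $S(\bar x)=S(\bar x')$, and $\Gamma$ leaves $(a,b)$ by $(1,0)$. So $c(x)=u(x)=u(x')\ge c(x')$.

*A rank bound.* List $F$ as $x_1,x_2,\dots$ in nondecreasing order of $c$, breaking ties by putting larger sets first. By (5), $x_i\not\subseteq x_j$ for $i<j$. By (4), for $i\le j$ every $z\subseteq x_i\setminus x_j$ satisfies $S(z)\subseteq S(x_i)\cap S(\bar x_j)=\emptyset$, and so lies in $D$. Consider the $|F|\times|F|$ matrix

$$M_{ij}=\sum_{z\in D}\mathbf 1[z\subseteq x_i]\cdot(-1)^{|z|}\,\mathbf 1[z\subseteq\bar x_j].$$

It is a sum of $|D|$ matrices of rank at most one. For $i\le j$,

$$M_{ij}=\sum_{z\subseteq x_i\setminus x_j}(-1)^{|z|}=\mathbf 1[x_i\subseteq x_j]=\mathbf 1[i=j].$$

So $M$ is triangular with unit diagonal, and $|F|=\operatorname{rank}M\le|D|$. □

Both sides of Theorem 6 are continuous in the law of $S$, so the inequality also holds for limits of such laws. In particular, it applies to $S=A\cap O$ whenever $A$ has independent attributes.

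THEOREM 7. *Let $\kappa=\sqrt{6e^2-24e+36}\,/\,e^2=0.5258\ldots$ Every mixture of $r$ intents with independent attributes satisfies*

$$G^*\le\mathrm{OPT}+\kappa\sqrt{\mathrm{OPT}}+\sqrt{r/k}.$$

*Consequently, for fixed $r$ and $\eta>0$, abandonment at most $\mathrm{OPT}+\kappa\sqrt{\mathrm{OPT}}+\eta$ is achievable from samples in randomized polynomial time.*

PROOF. We verify (3) with $h(\varepsilon)=\kappa\sqrt\varepsilon$, where $\varepsilon=f(O)$. Let $\Gamma$ start at $(1,1)$ and choose its steps by fair coins. It visits $(a,b)$ with probability $\binom{\ell-2}{a-1}2^{2-\ell}$, where $\ell=a+b$. Averaging Theorem 6 over $\Gamma$ gives

$$\mathbb E\big[V(|S|,|T|)\,e^{-|S|-|T|};\mathcal D\big]\le\varepsilon,\qquad V(a,b)=\frac{4ab\,(e/2)^\ell}{\ell(\ell-1)}. \tag{6}$$

We have $V(1,1)=e^2/2$. The sequence $v_\ell=4(e/2)^\ell/\ell$ increases for $\ell\ge3$, because $3e/8>1$. So for $b\ge2$ we have $V(1,b)=V(b,1)=v_\ell\ge e^3/6$. For $a,b\ge2$ we have $ab\ge2(\ell-2)$, and so $V(a,b)\ge2\frac{\ell-2}{\ell-1}v_\ell\ge e^4/12$. Put

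$$Q=\begin{pmatrix}e^2/2&e^3/6\\ e^3/6&e^4/12\end{pmatrix},\qquad \mathbf x=\begin{pmatrix}\mathbb E[w(S);|S|=1]\\ \mathbb E[w(S);|S|\ge2]\end{pmatrix}.$$

Expand $\mathbf x^\top Q\mathbf x$ as an expectation over pairs $(S,T)$. Since $w(S)\le e^{-|S|}$, the disjoint pairs contribute at most $\varepsilon$, by (6). The largest entry of $Q$ is $e^4/12$, so the intersecting pairs contribute at most $e^4K/12$.

The matrix $Q$ is positive definite, with determinant $e^6/72$, and

$$\mathbf 1^\top Q^{-1}\mathbf 1=\frac{72}{e^6}\Big(\frac{e^4}{12}-\frac{e^3}3+\frac{e^2}2\Big)=\kappa^2 .$$

By the Cauchy–Schwarz inequality,

$$H^2=(\mathbf 1^\top\mathbf x)^2\le\kappa^2\,\mathbf x^\top Q\mathbf x\le\kappa^2\varepsilon+\frac{\kappa^2e^4}{12}K\le\kappa^2\varepsilon+2K .$$

Lemma 2 gives the first claim. The second follows as in Theorem 5. □

## 5. EXTENSION: GENERAL BEHAVIOR MODELS

Other assumptions about users could replace those of Section 2.1. We now show that, under two closure conditions, they would lead to the same algorithm.

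Given sets $B_1,\dots,B_m\subseteq[n]$, *bundling* replaces $A$ by $\{i\in[m]:A\cap B_i\ne\emptyset\}$. In words, a user accepts a bundle if she accepts one of its members. A *behavior model* is a family $\mathcal C$ of laws on finite catalogs that is closed under bundling, and under limits on each fixed catalog. The family of all laws is a behavior model. So are the positively correlated laws and the laws with independent attributes.

For a random variable $Z$ with values in $\{0,1,\dots,\infty\}$, let $\mu_{Z,m}$ be the law of the set obtained from $Z$ independent uniform draws from $[m]$. When $Z=\infty$, this set is $[m]$. Call $Z$ *admissible* if $\mu_{Z,m}\in\mathcal C$ for every $m$, and define

$$\Phi_{\mathcal C}(\varepsilon)=\sup\{\mathbb E\,e^{-Z}:\ Z\text{ admissible},\ \Pr[Z=0]\le\varepsilon\},$$

with $\sup\emptyset=0$. For the family of all laws, this is the classical value $\varepsilon+(1-\varepsilon)/e$.

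THEOREM 8. *Fix a behavior model $\mathcal C$, and numbers $\varepsilon\in[0,1]$ and $\eta>0$.*

*(a) There is a $k_0$ such that, for $k\ge k_0$, every law in $\mathcal C$ with $\mathrm{OPT}\le\varepsilon$ has $G^*\le\Phi_{\mathcal C}(\varepsilon)+\eta$. Hence on all laws in $\mathcal C$ with $\mathrm{OPT}\le\varepsilon$, the algorithm of Section 3, with enumeration for $k<k_0$, achieves abandonment at most $\Phi_{\mathcal C}(\varepsilon)+2\eta$ in randomized polynomial time.*

*(b) If $\Phi_{\mathcal C}(\varepsilon)-\eta>\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge\Phi_{\mathcal C}(\varepsilon)-\eta$ for laws in $\mathcal C$. Here the law is presented as a bundling of $\mu_{Z,m}$, for one fixed admissible $Z$.*

PROOF. (a) Suppose there is no such $k_0$. Take a sequence of counterexamples with $k\to\infty$. In each, let $O$ be an optimal page of size $k$, let $S=A\cap O$, and put $d_j=\mathbb E[e^{-|S|};j\in S]$. Since $\sum_jd_j\le1$, the set $L=\{j:d_j>k^{-1/2}\}$ has at most $\sqrt k$ elements. Define $Z_k=|S|$ if $S\cap L=\emptyset$, and $Z_k=\infty$ otherwise.

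The vector $y=\mathbf 1_O+(\ln k)\mathbf 1_L$ has $G(y)\le\mathbb E\,e^{-Z_k}+1/k$. So by (2),

$$G^*\le\mathbb E\,e^{-Z_k}+o(1).$$

Pass to a subsequence along which $Z_k$ converges in distribution, on the compact space $\{0,1,\dots,\infty\}$, to some $Z$. Then $\Pr[Z=0]\le\varepsilon$ and $\mathbb E\,e^{-Z}\ge\Phi_{\mathcal C}(\varepsilon)+\eta$. We obtain a contradiction by showing that $Z$ is admissible.

Fix $m$, and take a uniformly random map $\chi:O\setminus L\to[m]$. The bundles $B_i=L\cup\chi^{-1}(i)$ give a law $\pi_\chi\in\mathcal C$. Its average over $\chi$ is $\mu_{Z_k,m}$, which tends to $\mu_{Z,m}$.

Fix $U\subsetneq[m]$. The variance of $\pi_\chi(U)$ is the expectation, over independent copies $S$ and $T$, of the covariance (over $\chi$) of the events that $S$ is bundled to $U$ and that $T$ is bundled to $U$. This covariance vanishes if $S$ or $T$ meets $L$, and also if $S\cap T=\emptyset$. It never exceeds $(1-1/m)^{\max(|S|,|T|)}$. Splitting according to whether $\max(|S|,|T|)$ exceeds an integer $N$, we get

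$$\operatorname{Var}\pi_\chi(U)\le(1-1/m)^N+e^{2N}\sum_{j\notin L}d_j^2\le(1-1/m)^N+e^{2N}k^{-1/2}.$$

Since $N$ is arbitrary, the variance tends to $0$. There are finitely many sets $U$, so for suitable choices of $\chi$ the laws $\pi_\chi$ converge to $\mu_{Z,m}$. Hence $\mu_{Z,m}\in\mathcal C$, and $Z$ is admissible.

The algorithmic claim for $k\ge k_0$ now follows from Theorem 4. For $k<k_0$, take every bundle equal to an optimal page. This shows that the variable $Z\in\{0,\infty\}$ with $\Pr[Z=0]=\mathrm{OPT}$ is admissible. So $\mathrm{OPT}\le\Phi_{\mathcal C}(\varepsilon)$, and enumeration suffices.

(b) Fix an admissible $Z$ with $\Pr[Z=0]\le\varepsilon$ and $\mathbb E\,e^{-Z}\ge\Phi_{\mathcal C}(\varepsilon)-\eta/2$. Apply Theorem 1 with $\gamma=\eta/2$, and bundle $\mu_{Z,m}$ by $C_1,\dots,C_n$. A page that leaves a fraction $x$ of $[m]$ uncovered has abandonment $\mathbb E\,x^Z$.

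In the YES case, $\mathrm{OPT}=\Pr[Z=0]\le\varepsilon$. In the NO case, $\mathrm{OPT}\ge\mathbb E(1/e-\gamma)^Z\ge\mathbb E\,e^{-Z}-\gamma$, because each function $x\mapsto x^z$ is 1-Lipschitz on $[0,1/2]$. □

The variable $Z$ in (b) need not be computable, but polynomial advice suffices to sample $\mu_{Z,m}$ accurately. So (b) rules out better sampling algorithms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, our algorithm is optimal at every $\varepsilon$ for the full class of laws with independent attributes. We do not claim this exact optimality for the subclass of tolerance instances.

## 6. COMPARISON WITH GREEDY

The greedy algorithm repeatedly adds the product that reduces abandonment the most. We show that it misses the square-root guarantee, even if it knows $f$ exactly and however it breaks ties.

THEOREM 9. *For every sufficiently small $\varepsilon>0$, and every $k$ sufficiently large in terms of $\varepsilon$, there is a law with independent attributes and $\mathrm{OPT}\le\varepsilon$ on which the greedy page has abandonment at least $\varepsilon^{0.42}$.*

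PROOF. Let $I(z)=1-z+z\ln z$. Then $I(0.24)<0.418$, and

$$\int_{0.24}^1\frac{-I'(z)}z\,dz=\frac{(\ln0.24)^2}2>1 .$$

So we can fix $1=z_0>z_1>\dots>z_J=0.24$ and $2>c_1>\dots>c_J>c_{J+1}=1$ such that

$$\sum_{j=1}^J\frac{I(z_j)-I(z_{j-1})}{c_1z_{j-1}}>1. \tag{7}$$

Put $\Lambda=\ln(1/\varepsilon)$ and $t_j=\lfloor z_j\Lambda\rfloor$. The catalog has $k$ *plain* products, each accepted independently with probability $\Lambda/k$. Thus $\mathrm{OPT}\le(1-\Lambda/k)^k\le\varepsilon$. Let $Z$ be the number of plain products accepted.

For each level $j\in[J]$ there are also $k$ *decoys*. Each decoy has its own independent uniform $U\in[0,1]$, and is accepted iff $Z>t_j$ and $U\le c_jZ/k$. This law has independent attributes.

Below, $o(1)$ refers to letting $k\to\infty$ and then $\Lambda\to\infty$. In the first limit $Z$ becomes Poisson with mean $\Lambda$, and $\mathbb E[Z;Z>k/2]\le2\,\mathbb E[Z^2]/k\to0$. By Stirling's formula, both $\Pr[Z=t_j]$ and $\Pr[Z\le t_j]$ equal $e^{-\Lambda(I(z_j)+o(1))}$.

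Let $N_j$ be the length of the longest initial run of greedy choices that consists of decoys of level at most $j$. Thus $0=N_0\le\dots\le N_J\le k$. Suppose that $N_J<k$. Fix $j\in[J]$, and let $\mathcal E$ be the event that the user rejects the first $N_j$ choices.

At this point an unused decoy of level $j$ would gain at least $(c_j/k)\,\mathbb E[Z;\mathcal E,\ t_j<Z\le k/2]$. Greedy's next choice is a plain product or a decoy of higher level, and it gains at most $(c_{j+1}/k)\,\mathbb E[Z;\mathcal E]$. For plain products this holds because $\mathcal E$ is symmetric in them. Comparing the two gains,

$$(c_j-c_{j+1})\,\mathbb E[Z;\mathcal E]\le c_j\,\mathbb E[Z;\ Z\le t_j\text{ or }Z>k/2]\le e^{-\Lambda(I(z_j)-o(1))}.$$

On the other hand, a user with $Z=t_{j-1}$ always rejects the first $N_{j-1}$ choices. She rejects each later decoy independently with probability at least $1-c_1t_{j-1}/k$. Hence

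$$\mathbb E[Z;\mathcal E]\ge\Pr[Z=t_{j-1}]\,(1-c_1t_{j-1}/k)^{N_j-N_{j-1}} .$$

Taking logarithms in the last two displays gives

$$\frac{N_j-N_{j-1}}k\ge\frac{I(z_j)-I(z_{j-1})}{c_1z_{j-1}}-o(1).$$

Summing over $j$ and using (7) yields $N_J>k$, a contradiction. So greedy chooses only decoys. Its abandonment is at least $\Pr[Z\le t_J]=\varepsilon^{I(0.24)+o(1)}\ge\varepsilon^{0.42}$. □

## 7. RELATED WORK

Result enrichment, importance and similarity are due to Panigrahi and Gollapudi [20]. Their estimates can serve as input to our algorithm. The probability of showing at least one acceptable result has been studied as an objective by Chen and Karger [8], Radlinski, Kleinberg and Joachims [21], and Agrawal et al. [1]. The approximation guarantees in this line of work rest on the factor $1-1/e$ [18]. The model of [1] is a mixture of intents, within each of which results are accepted independently. Theorems 5 and 7 apply to it, and are informative when there are many more slots than intents.

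In a tolerance instance, $1-f(O)$ is the volume of a union of boxes anchored at the origin. Bringmann, Cabello and Emmerich [7] give an approximation scheme for maximizing this volume in fixed dimension. Bhore, Chan and Manurangsi [4] improve on $1-1/e$ by a small constant for set systems of linear 2-shallow cell complexity. They also rule out an approximation scheme for the volume of general boxes in unbounded dimension. Our guarantees place no restriction on dimension or cell complexity.

The exponential relaxation appears in the work of Dughmi, Roughgarden and Yan [10]. Barman, Fawzi and Fermé [3] obtain tight ratios for concave coverage problems from a Poisson formula. They vary the reward for covering a user several times, whereas we keep the reward fixed and restrict the law. Approximability curves and universally optimal algorithms are known for constraint satisfaction under the Unique Games Conjecture [19, 22]. Theorem 8 is in that spirit, but needs only Feige's theorem [11].

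The closest predecessor of Theorem 6 is the inequality of Gladkov [12], which answered a question of Kahn [14]. The law in Theorem 2 has the same "nothing, one, or everything" shape as their example separating positive association from underlying independence. Our proof of Theorem 6 borrows three classical devices. Conditioning two copies on their meet and join is familiar from the van den Berg–Kesten–Reimer inequality [23]. The random order comes from the standard proofs of the LYM and Bollobás inequalities [6, 16]. The bound $|F|\le|D|$ is a statement of Marica–Schönheim type [17], proved by the triangular criterion of the linear algebra method [2]. For background on such set-system arguments see [5]. To our knowledge, the lattice-path inequality and the choice of cuts in (5) are new.

## 8. CONCLUSION

For users with positively correlated rejections, we determined how much abandonment an efficient algorithm for result enrichment must accept. If the best page loses an $\varepsilon$ fraction of the users, the answer is $\frac2e\sqrt\varepsilon+(1-\frac2e)\varepsilon$. A convex program, with enumeration for short pages, attains this threshold up to any fixed additive error. It does the same for every other behavior model.

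Two questions remain. For independent attributes, the leading constant lies between $\sqrt2/e$ and $\kappa$, and we conjecture that it is $\sqrt2/e$. Also, for a single intent, our method takes time $n^{O(1/\eta^2)}$ to reach accuracy $\eta$ on short pages. We do not know whether the exponent can be made independent of $\eta$.
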